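# One inactive constraint can slow the parallel hybrid method from a linear rate to 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the speed of the parallel modified hybrid method of Hieu, Thai and Kumam when the bifunctions vanish and the mappings are subgradient projections. The constraints are convex, and the active ones have Lipschitz gradients near the solution, linearly independent gradients at it, and positive multipliers. If the Mann parameters stay away from 1, as the original convergence theorem requires, the error either decays linearly or has exact order $1/n$. Our main result is that the slow case occurs, although the method treats all violated constraints simultaneously. For each $\bar\gamma<1$ we construct thirteen smooth convex constraints in $\mathbb R^{13}$ for which every parameter sequence in $[0,\bar\gamma]$ gives an error of order $1/n$. Deleting one constraint, which is inactive at the solution, restores linear convergence. The restriction on the parameters is essential: a problem-independent change on a set of indices of density zero gives linear convergence for every problem in the class.

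**Keywords** Hybrid method · Subgradient projection · Best approximation · Convergence rate · Lower bound

**Mathematics Subject Classification** 90C25 · 65K10 · 47J25

## 1 Introduction

Let $g_1,\dots,g_N$ be continuous convex functions on a real Hilbert space $H$, all negative at some common point, and fix subgradients $g_j'(x)\in\partial g_j(x)$. The subgradient projection relative to $g_j$ is

$$
S_j(x)=x-\frac{g_j(x)}{\|g_j'(x)\|^2}\,g_j'(x)\quad\text{if } g_j(x)>0,\qquad S_j(x)=x\quad\text{otherwise}.
$$

It is quasi-nonexpansive, and $Fix(S_j)=\{x:g_j(x)\le0\}$. We study the following problem.

**Problem 1.1** Given $x_0\in H$, find the projection $x^*=P_\Omega(x_0)$, where $\Omega=\bigcap_{j=1}^N Fix(S_j)$.

Hybrid methods for this problem originate with Haugazeau [5] and were developed, among other places, in [2, 4, 10]. Hieu, Thai and Kumam [7, Algorithm 3.1] proposed a parallel one for systems of equilibrium and fixed point problems, with cuts of the type introduced in [9]. Its predecessor [6] selects the farthest of the points computed in parallel and makes one cut. The algorithm of [7] keeps the cuts of all subproblems and projects onto their intersection. It was tested with subgradient projections, among other mappings, and was the fastest method in the experiments of [7]. Its strong convergence was proved, without a rate, for Mann parameters $\gamma_n\in(0,1)$ satisfying

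$$
\liminf_{n\to\infty}\gamma_n(1-\gamma_n)>0. \tag{1}
$$

To apply that algorithm to Problem 1.1, take, in the notation of [7], $C=H$, $f_i=0$ and $x_1=y_0^i=y_1^i=x_0$. Then $y_{n+1}^i=x_n$ and $\varepsilon_n^i\ge0$, so the second inequality defining $C_n^i$ always holds. Expanding the first gives the following scheme.

**Algorithm 1.1 (Parallel hybrid method)** Choose $\gamma_n\in[0,1)$, and put $\theta_n=(1-\gamma_n)/2$ and $x_1=x_0$. For $n\ge1$, compute

$$
\begin{cases}
V_n=\{j: g_j(x_n)>0\},\\
C_n=\{z:\langle g_j'(x_n),z-x_n\rangle\le-\theta_ng_j(x_n)\ \text{ for all } j\in V_n\},\\
Q_n=\{z:\langle x_0-x_n,z-x_n\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0).
\end{cases}
$$

The closest quantitative work is that of Pang [11]. For Haugazeau's method with one new cut per step, under a linear error bound, he proved the rate $O(1/n)$ for the objective value and $O(1/\sqrt n)$ for the iterates. He showed that the first rate is attained for two halfspaces, and gave a further lower bound in a model with large dimension and many constraints. He also suggested keeping more halfspaces as a means of acceleration [11, Remark 4.3]. A rate for one differentiable constraint is given in [3]. For other best approximation methods, see [12] on linear convergence of Dykstra-type algorithms for polyhedra, and [1] on sublinear rates of Halpern iterations.

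These results do not say whether the order $1/n$ persists when every violated constraint supplies a cut. We answer this for smooth nondegenerate problems, meaning those that satisfy Conditions 1 and 2 of Sect. 2.

(a) If $\sup_n\gamma_n<1$, which follows from (1), then $\|x_n-x^*\|$ either decays linearly or lies between two positive multiples of $1/n$ (Theorem 3.1).

(b) For each $\bar\gamma<1$ there is one such problem in $\mathbb R^{13}$ on which every sequence in $[0,\bar\gamma]$ is slow. Twelve of its constraints are linear. The thirteenth is inactive at $x^*$, and without it the convergence is linear (Theorem 4.1).

(c) Any sequence with $\sup_n\gamma_n<1$ can be changed on a fixed set of density zero so that the convergence is linear on all such problems (Theorem 5.1).

Thus the conclusion of [7, Theorem 3.1] cannot be improved to $o(1/n)$ for any sequence admitted there, even on this regular subclass. On the subclass, the obstacle is hypothesis (1). We make no claim of upper bounds for nonzero bifunctions.

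Section 2 contains the assumptions and basic estimates. Sections 3, 4 and 5 prove (a), (b) and (c), respectively.

## 2 Preliminaries

Let $A=\{j:g_j(x^*)=0\}$ be the active set.

**Condition 1**

- G1. Each $g_j$ is convex and Lipschitz on bounded sets, all the $g_j$ are negative at some common point, and $x_0\notin\Omega$.
- G2. For $j\in A$, the function $g_j$ has a Lipschitz gradient near $x^*$.

Put $a_j=\nabla g_j(x^*)$ for $j\in A$ and $w^*=x_0-x^*$. The Karush–Kuhn–Tucker (KKT) theorem gives $w^*=\sum_{j\in A}\nu_j^*a_j$ with $\nu_j^*\ge0$.

**Condition 2**

- G3. The vectors $a_j$, $j\in A$, are linearly independent, and all $\nu_j^*$ are positive.

**Definition 2.1** A set $B\subset A$ is *sufficient* if $w^*$ is a nonnegative combination of the $a_j$, $j\in B$.

Under Condition 2, only $A$ is sufficient.

The letters $c$ and $M$ denote positive constants independent of $n$, which may change from line to line. Linear convergence means $\|x_n-x^*\|\le Mq^n$ with $q<1$. We write

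$$
w_n=x_0-x_n,\qquad s_n=x_{n+1}-x_n,\qquad D_n=\|x_n-x^*\|,\qquad R_n=\max_jg_j(x_n),
$$

$$
\Delta_n=\tfrac12\|w^*\|^2-\tfrac12\|w_n\|^2,\qquad T_n=\langle w_n,x_n-x^*\rangle .
$$

Expanding squares gives

$$
\Delta_n=\langle w^*,x_n-x^*\rangle-\tfrac12D_n^2=T_n+\tfrac12D_n^2,\qquad
\Delta_n-\Delta_{n+1}=\tfrac12\|s_n\|^2-\langle w_n,s_n\rangle. \tag{2}
$$

The next lemma is essentially known; part (iv) follows the argument of [11].

**Lemma 2.1** *Under Condition 1, Algorithm 1.1 is well defined, and*

(i) $T_n\ge0$, $\ \frac12D_n^2\le\Delta_n\le\langle w^*,x_n-x^*\rangle\le2\Delta_n$, *and* $\|s_n\|^2\le2(\Delta_n-\Delta_{n+1})$;

(ii) $\Delta_{n+1}\ge(1-\theta_n)\Delta_n>0$;

(iii) $\Delta_n\le MR_n$ *and* $\|s_n\|\ge c\,\theta_nR_n$;

(iv) $\Delta_{n+1}\le M/(\theta_1^2+\dots+\theta_n^2)$.

*Proof* The subgradient inequality gives $\Omega\subset C_n$. If $\Omega\subset Q_n$, then $x_{n+1}$ exists, and $\Omega\subset Q_{n+1}$ by the characterization of the projection. Thus $x^*,x_{n+1}\in Q_n$ for all $n$, and (i) follows from (2).

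The point $(1-\theta_n)x_n+\theta_nx^*$ lies in $C_n\cap Q_n$, so convexity of the squared norm gives (ii).

For (iii), use $\langle w^*,x_n-x^*\rangle\le\sum_{j\in A}\nu_j^*g_j(x_n)$, the cut of a most violated constraint, and the boundedness of the subgradients. Finally, (i) and (iii) give $1/\Delta_{n+1}-1/\Delta_n\ge c\,\theta_n^2$, which proves (iv). □

The KKT conditions for $x_{n+1}$ provide $\beta_n\le1$ and $\nu_{nj}\ge0$ with

$$
s_n=\beta_nw_n-\sum_{j\in V_n}\nu_{nj}\,g_j'(x_n),\qquad (1-\beta_n)\langle w_n,s_n\rangle=0. \tag{3}
$$

The cuts indexed by $B_n=\{j\in V_n:\nu_{nj}>0\}$ hold with equality at $x_{n+1}$. For these indices $g_j(x_{n+1})\ge(1-\theta_n)g_j(x_n)>0$. Hence

$$
B_n\subset V_n\cap V_{n+1}. \tag{4}
$$

## 3 Two rates for the parallel hybrid method

In this section we assume Condition 1 and $\sum\theta_n^2=\infty$. By Lemma 2.1, $x_n\to x^*$, and so $V_n\subset A$ for large $n$.

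The first estimate is analogous to the linear rate of the conditional gradient method on strongly convex sets [8].

**Lemma 3.1** *If $n$ is large and $V_n$ is sufficient, then $\Delta_{n+1}\le(1-c\,\theta_n^2)\Delta_n$.*

*Proof* For each sufficient set, fix a nonnegative combination $G$ of its constraints with $\nabla G(x^*)=w^*$. Take the one belonging to $V_n$. Then $G(x_n)\ge\langle w^*,x_n-x^*\rangle\ge\Delta_n$ and $\|\nabla G(x_n)-w_n\|\le MD_n$. Combining the cuts, we get

$$
\theta_nG(x_n)\le-\langle\nabla G(x_n),s_n\rangle\le-\langle w_n,s_n\rangle+MD_n\|s_n\|. \tag{5}
$$

By (2) and Lemma 2.1(i), the right-hand side is at most $M\sqrt{\Delta_n(\Delta_n-\Delta_{n+1})}$. Squaring gives the claim. □

**Lemma 3.2** *There is $\kappa>0$, depending only on the problem, such that whenever $n$ is large and $B_n$ is not sufficient,*

$$
|\beta_n|+\sum_j\nu_{nj}\le\kappa\|s_n\|,\qquad \langle w_n,s_n\rangle=0,\qquad \|s_n\|\le\kappa\theta_nR_n, \tag{6}
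$$

$$
T_{n+1}\ge(1-\beta_n)T_n+\|s_n\|^2. \tag{7}
$$

*Proof* Let $B$ be insufficient. We claim that $\beta w^*=\sum_{j\in B}\nu_ja_j$ has no nonzero solution $(\beta,\nu)$ with $\nu\ge0$. The case $\beta>0$ is excluded by definition. By G1 there is a vector $d$ with $\langle a_j,d\rangle<0$ for all $j\in A$, and then $\langle w^*,d\rangle<0$. Taking inner products with $d$ excludes $\beta\le0$.

By compactness,

$$
\Big\|\beta w^*-\sum_{j\in B}\nu_ja_j\Big\|\ge c\Big(|\beta|+\sum_{j\in B}\nu_j\Big)\qquad(\nu\ge0).
$$

This inequality survives small perturbations of the vectors, and there are finitely many sets $B$. The first part of (6) follows.

Since $s_n\to0$, we have $\beta_n<1$ for large $n$, so $\langle w_n,s_n\rangle=0$. Multiplying (3) by $s_n$ now gives

$$
\|s_n\|^2=\theta_n\sum_j\nu_{nj}g_j(x_n)\le\kappa\theta_nR_n\|s_n\|,
$$

which completes (6).

For $j\in B_n$, convexity and the equality in the cut give $\langle\nabla g_j(x_n),x_{n+1}-x^*\rangle\ge(1-\theta_n)g_j(x_n)$. Also $w_{n+1}=(1-\beta_n)w_n+\sum_j\nu_{nj}\nabla g_j(x_n)$. Therefore

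$$
T_{n+1}\ge(1-\beta_n)T_n+\frac{1-\theta_n}{\theta_n}\|s_n\|^2,
$$

and (7) follows from $\theta_n\le1/2$. □

**Lemma 3.3** *Assume also Condition 2. Then either $V_n=A$ for all large $n$, or $V_n\ne A$ for all large $n$. In the second case, $D_n\ge c/n$.*

*Proof* Suppose that $n$ is large, $V_n=A$ and $B_n\ne A$. For $G=\sum_{j\in A}\nu_j^*g_j$ we have $G(x_n)\ge cR_n$. Hence (5) and (6) give $c\,\theta_nR_n\le MD_n\theta_nR_n$, which is impossible for small $D_n$. So, for large $n$, $V_n=A$ implies $B_n=A$, and then $V_{n+1}=A$ by (4). This proves the alternative.

In the second case Lemma 3.2 applies at every large index. It shows that eventually $T_n>0$ and

$$
T_{n+1}\ge T_n-\kappa\|s_n\|T_n+\|s_n\|^2\ge T_n-\tfrac14\kappa^2T_n^2 .
$$

Since $T_n\to0$, we get $1/T_{n+1}\le1/T_n+\kappa^2/2$ for large $n$. It remains to note that $T_n\le\|w^*\|D_n$ and that $D_n>0$ for all $n$. □

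**Theorem 3.1** *Assume Conditions 1 and 2, and let $\sup_n\gamma_n<1$. Exactly one of the following holds for Algorithm 1.1.*

(i) *$V_n=A$ for all large $n$, and $x_n\to x^*$ linearly.*

(ii) *$V_n\neq A$ for all large $n$, and $c/n\le\|x_n-x^*\|\le M/n$ for all $n\ge1$.*

*Proof* By Lemmas 3.1 and 3.3, only the upper bound in (ii) remains. Let $P$ be the orthogonal projection onto $\{a_j:j\in A\}^\perp$. Write $x_n-x^*=t_n+b_n$ with $t_n=P(x_n-x^*)$, and let $n$ be large.

The numbers $\langle a_j,b_n\rangle$, $j\in A$, are at most $R_n$, and their combination with the positive weights $\nu_j^*$ is nonnegative. Thus $\|b_n\|\le MR_n\le M\|s_n\|$. Since $Pw_n=-t_n$, relation (3) gives

$$
t_{n+1}=(1-\beta_n)t_n-\sum_j\nu_{nj}P\nabla g_j(x_n). \tag{8}
$$

In particular, $\|t_{n+1}-t_n\|\le M\|s_n\|D_n$. By (2), (6) and (7), we also have $D_{n+1}^2\le D_n^2-3\|s_n\|^2+2\beta_nT_n$. Subtracting the squared norms of $t_{n+1}$ and $t_n$, and using $\Delta_n\le M/n$, we obtain

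$$
\|b_{n+1}\|^2\le\|b_n\|^2-3\|s_n\|^2+M\|s_n\|\Delta_n\le(1-c)\|b_n\|^2+M/n^2 .
$$

Hence $\|b_n\|\le M/n$.

Next consider $\psi(t)=\sum_j\nu_{nj}g_j(x^*+t)$ on the range of $P$. This function is convex and nonnegative, and $\psi(0)=0$. By (6), its gradient is $\frac12$-Lipschitz on a fixed neighbourhood of $0$ for large $n$. With $d=\nabla\psi(t_n)$, it follows that

$$
0\le\psi(t_n-d)\le\psi(t_n)-\tfrac34\|d\|^2\le\langle d,t_n\rangle-\tfrac34\|d\|^2 .
$$

Thus $\|(1-\beta_n)t_n-d\|\le(1-\beta_n)\|t_n\|$ once $\beta_n\le1/3$. The sum in (8) differs from $d$ by at most $M\|s_n\|\|b_n\|$, so

$$
\|t_{n+1}\|\le(1-\beta_n)\|t_n\|+M\|s_n\|^2 .
$$

Comparison with (7) shows by induction that $\|t_n\|\le M'T_n$ for a large constant $M'$ and all large $n$. Since $T_n\le\Delta_n\le M/n$, the proof is complete. □

## 4 A slowly convergent example

By Theorem 3.1, we need an orbit that never violates all active constraints together. The difficulty is (4): a constraint that is used in one step is still violated at the next.

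We arrange the active constraints in six pairs of nearly opposite halfspaces. A pair acts strongly only when both of its members are violated. It then drives the iterate along one side of a hexagon and displaces it across the other pairs. These displacements decay geometrically, and their sizes ensure that the next pair in cyclic order is the first to have both members violated. One curved constraint leads the orbit into this cycle.

Let $E=\{y\in\mathbb R^6:\sum y_i=0\}$, and let $u_1,\dots,u_6$ be the successive cyclic shifts of $(1,1,0,-2,0,0)/\sqrt6$. Indices belonging to the hexagon are read modulo 6. The $u_i$ are unit vectors with $\langle u_{i-1},u_i\rangle=1/6$. The polynomial $1+t-2t^3=(1-t)(1+2t+2t^2)$ has no zero on the unit circle except $1$. Hence the $u_i$ span $E$, and $\sum u_i=0$ is their only linear relation up to scaling.

Put $v_0=v_6=0$ and $v_i=v_{i-1}-3u_i$. Let $\Pi_i$ be the projection of $E$ onto $\{Y:\langle u_i,Y-v_i\rangle=0\}$, so that $\Pi_iv_{i-1}=v_i$.

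**Lemma 4.1** *There is $\eta_0>0$ with the following property. If $Y_0=0$ and $\|Y_t-\Pi_tY_{t-1}\|\le\eta_0$ for $1\le t\le r$, then $\|Y_r-v_r\|\le1$.*

*Proof* The linear part of $\Pi_i$ is the orthogonal projection onto $u_i^\perp$. Since the $u_i$ span $E$, all products of six consecutive linear parts have norm at most some $q<1$. Thus $\|Y_r-v_r\|\le6\eta_0/(1-q)$. □

Fix $\bar\gamma\in[0,1)$, and let $\{\gamma_n\}$ be any sequence in $[0,\bar\gamma]$. Thus $(1-\bar\gamma)/2\le\theta_n\le1/2$. We take $\eta>0$ sufficiently small in terms of $\bar\gamma$ alone and put

$$
\omega=\eta^2,\qquad\tau=\eta^4,\qquad\varepsilon=\tau^5 .
$$

In this section, the constants in $O(\cdot)$ depend only on $\bar\gamma$. The notation $a\asymp b$ means that $a,b>0$, $a=O(b)$ and $b=O(a)$.

**Example 4.1** Let $H=E\times\mathbb R\times\mathbb R^7\cong\mathbb R^{13}$, with points $x=(y,h,\xi)$. Denote by $e$ and $e_1,\dots,e_7$ the unit vectors of the coordinates $h$ and $\xi_1,\dots,\xi_7$. For $1\le i\le6$, put $\sigma_i=(-1)^i$, $\rho_{ii}=0$, $\rho_{i,i+1}=\tau^2$ (with $6+1$ read as $1$), and $\rho_{il}=\tau$ for all other $l\in\{1,\dots,7\}$. Define

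$$
L_i(x)=\langle u_i,y-hv_i\rangle-\sigma_i\sum_{l=1}^7\rho_{il}\xi_l,\qquad g_i^\pm(x)=\pm\xi_i+\varepsilon L_i(x),
$$

$$
x_0=e+\tau^4e_1+\tau^3(e_2+\dots+e_6).
$$

Let $\bar x$ be the point with $y=0$, $h=\omega$, $\xi_7=0$ and $g_1^+=\dots=g_6^+=0$. These equations determine $\xi_1,\dots,\xi_6$ through a matrix $I+O(\varepsilon)$, so $\bar x=\omega e+O(\varepsilon\omega)$.

Choose an even convex $C^\infty$ function $\phi$ with $\phi(t)=|t|$ for $|t|\ge\tau^6$, and set

$$
L_7(x)=\langle x_0-\bar x,x-\bar x\rangle-\phi(0)/\varepsilon,\qquad g_7(x)=\phi(\xi_7)+\varepsilon L_7(x).
$$

The thirteen constraints are $g_1^\pm,\dots,g_6^\pm$ and $g_7$.

We also use the auxiliary affine functions $g_7^\pm=\pm\xi_7+\varepsilon L_7$. Then

$$
g_l^++g_l^-=2\varepsilon L_l\qquad(1\le l\le7). \tag{9}
$$

Since $\sum\sigma_i=0$, there is $\zeta\in E$ with $\langle u_i,\zeta\rangle=\sigma_i$ for all $i$. Put $\tilde y=y-\tau\xi_7\zeta$, and $Y(x)=\tilde y/h$ when $h>0$. With this notation,

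$$
L_i(x)=\langle u_i,\tilde y-hv_i\rangle+O\big(\tau\max_{l\le6}|\xi_l|\big)\qquad(1\le i\le6). \tag{10}
$$

**Lemma 4.2** *Example 4.1 satisfies Conditions 1 and 2. Its solution is $x^*=0$, and the active constraints are the twelve linear ones.*

*Proof* Summing $\|v_{i-1}\|^2=\|v_i\|^2+6\langle u_i,v_i\rangle+9$ gives $\sum\langle u_i,v_i\rangle=-9$. Hence the six vectors $u_i-\langle u_i,v_i\rangle e$ have sum $9e$ and are linearly independent. It follows that the twelve vectors $\nabla g_i^\pm$ are independent.

The sum $\sum_{i\le6}\nabla L_i$ has no $e_7$-component, so $x_0=\sum_{i\le6}(\frac19\nabla L_i+O(\tau)e_i)$. The identity

$$
\alpha\nabla L_i+\alpha'e_i=\tfrac12(\alpha/\varepsilon+\alpha')\nabla g_i^++\tfrac12(\alpha/\varepsilon-\alpha')\nabla g_i^- \tag{11}
$$

shows that $x_0$ is a combination of the twelve gradients with positive coefficients. Finally, $g_7(0)=-\varepsilon\langle x_0-\bar x,\bar x\rangle<0$. Thus $x^*=0$, and linear independence provides a strictly feasible point near $0$. □

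**Lemma 4.3** *There is a first index $n_1$ at which one of $g_1^-,\dots,g_6^-$ is positive. Of these six functions only $g_1^-$ is positive at $x_{n_1}$, all of $g_1^+,\dots,g_6^+$ are positive there, and $x_{n_1}=\bar x+p(x_0-\bar x)$ with $p\asymp\tau\omega$.*

*Proof* Suppose $x_n=\bar x+p(x_0-\bar x)$ with $0<p\le1$, as is the case for $n=1$. Then $\xi_7=0$, and

$$
g_7(x_n)=\varepsilon p\|x_0-\bar x\|^2,\qquad\nabla g_7(x_n)=\varepsilon(x_0-\bar x),\qquad g_l^+(x_n)=p\,g_l^+(x_0)>0\quad(l\le6).
$$

The projection of $x_0$ onto the cut of $g_7$ is $\bar x+(1-\theta_n)p(x_0-\bar x)$. It lies in $Q_n$ and satisfies the cuts of all $g_l^+$. So it equals $x_{n+1}$ as long as no $g_l^-$ with $l\le6$ is positive.

By (9), $g_l^-(\bar x)=O(\varepsilon\omega)$ and $g_1^-(\bar x)\asymp\varepsilon\omega$. Moreover, $-g_1^-(x_0)\asymp\tau^4$, and $-g_l^-(x_0)\asymp\tau^3$ for $2\le l\le6$. Thus $g_1^-$ changes sign at a value $p\asymp\tau\omega$, while the others can be positive only for $p=O(\tau^2\omega)$. Each step multiplies $p$ by a factor in $[\frac12,\frac{1+\bar\gamma}2]$, and the lemma follows. □

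In particular, $\Delta_{n_1}=\omega(1+O(\eta))$. For $n\ge n_1$, Lemma 2.1(i) and the definitions give

$$
\|x_n\|\le2\eta,\qquad\Delta_n\le\langle x_0,x_n\rangle\le2\Delta_n\le4\omega,\qquad L_7(x_n)=\langle x_0,x_n\rangle-\omega+O(\eta\omega). \tag{12}
$$

Call $n\ge n_1$ *early* if $\Delta_n\ge\omega/4$, and *late* otherwise. The index $n_1$ is early, and all indices after a late one are late. Write $h_n,\tilde y_n$ for the values of $h,\tilde y$ at $x_n$.

At an early index, $h_n\ge\omega/5$. At a late index, $L_7(x_n)\le-\omega/4$. In that case at most one of $g_7^\pm(x_n)$ is positive, and $g_7(x_n)>0$ forces $|\xi_7|>\tau^6$. Thus, at a late index, $g_7$ produces exactly the cut that the pair $g_7^\pm$ would produce.

The next lemma constructs the candidates for all remaining steps.

**Lemma 4.4** *Let $\|x\|\le2\eta$ and $w=x_0-x$. Suppose that $g_i^\pm(x)>0$ for some $i\le6$, and put $L=L_i(x)$. Let $0\le\chi\le\eta L$ and $K\subset\{1,\dots,7\}\setminus\{i\}$. For $l\in K$, let $\varsigma_l$ be a sign with $0<g_l^{\varsigma_l}(x)\le L$. Then there is a unique vector*

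$$
\delta=\beta w-\alpha\nabla L_i-\alpha'e_i-\sum_{l\in K}\nu_l\nabla g_l^{\varsigma_l}
$$

*with $\langle w,\delta\rangle=-\chi$, $g_i^\pm(x+\delta)=0$ and $g_l^{\varsigma_l}(x+\delta)=0$ for $l\in K$. It has the following properties.*

(i) *$\|\delta\|=O(L)$. Its $h$-component is $O(\eta L)$, and its $\tilde y$-component is $-Lu_i+O(\eta L)$.*

(ii) *For $l\notin K\cup\{i\}$, we have $\sigma_i\langle\delta,e_l\rangle=\rho_{il}L(1+O(\eta))+O((\tau^3+|\xi_l|)L)$.*

(iii) *If $l\in K$ and $\varsigma_l=\sigma_i$, then $\nu_l>0$.*

(iv) *For $0<\theta\le\frac12$, the vector $w-\theta\delta$ is $\theta\sum_{l\in K}\nu_l\nabla g_l^{\varsigma_l}$ plus a positive combination of $w,\nabla g_i^+,\nabla g_i^-$.*

*Proof* The vectors $w,\nabla L_i,e_i,\nabla g_l^{\varsigma_l}$ differ by $O(\eta)$ from the independent vectors $e$, $u_i-\langle u_i,v_i\rangle e$, $e_i$, $\varsigma_le_l$. Their Gram matrix therefore has an inverse of norm $O(1)$. Their prescribed inner products with $\delta$ are $-\chi,-L,-\xi_i,-g_l^{\varsigma_l}(x)$, where $|\xi_i|<\varepsilon L$. So $\delta$ exists, is unique, and all its coefficients are $O(L)$.

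Since $w=e+O(\eta)$, the equation $\langle w,\delta\rangle=-\chi$ bounds the $h$-component. The $y$-component is $-\alpha u_i+O(\eta L)$, so $\langle\nabla L_i,\delta\rangle=-L$ gives $\alpha=L(1+O(\eta))$. This proves (i). It also proves (iv), by (11) and $\beta=O(L)=O(\eta)$.

For $l\ne i$, the $e_l$-component satisfies

$$
\sigma_i\langle\delta,e_l\rangle=\alpha\rho_{il}-\beta\sigma_i\xi_l-\sigma_i\varsigma_l\nu_l+O(\tau^3L),
$$

where the term with $\nu_l$ is absent if $l\notin K$. This gives (ii). In case (iii), we have $\sigma_i\xi_l=g_l^{\sigma_i}(x)+O(\varepsilon)$ and $\sigma_i\langle\delta,e_l\rangle=-g_l^{\sigma_i}(x)+O(\varepsilon L)$. Hence

$$
\nu_l=(1-\beta)g_l^{\sigma_i}(x)+\alpha\rho_{il}+O(\tau^3L)>0,
$$

because $\rho_{il}\ge\tau^2$. □

We use the lemma with $x=x_n$ as follows. The cut of a violated affine function $g$ holds at $x_n+\theta_n\delta$ exactly when $g(x_n+\delta)\le0$. Suppose that $\chi=0$, that the cuts of the $g_l^{\varsigma_l}$ with $l\in K$ are present, that all $\nu_l\ge0$, and that the remaining cuts hold. Then (iv) is the KKT condition for the projection, and $x_{n+1}=x_n+\theta_n\delta$.

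**Lemma 4.5** *In Lemma 4.4, let $x=x_n$ with $n$ late, $\chi=0$ and $7\notin K$. Suppose that $g_7^\pm(x)\le L$. After adjoining $7$ to $K$ if necessary, the point $x+\theta_n\delta$ satisfies the cut of $g_7$, if there is one, and $g_7^\pm(x+\theta_n\delta)\le(1-\theta_n)L$. If $7$ is adjoined, then $\nu_7>0$.*

*Proof* Suppose first that there is no such cut, or that the original candidate satisfies it. A positive member of $g_7^\pm$ then falls to at most $(1-\theta_n)L$. A nonpositive member increases by at most $O(\eta L)$, by Lemma 4.4(i) and (ii).

Otherwise $g_7^\varsigma(x)>0$ and $g_7^\varsigma(x+\delta)>0$ for one sign $\varsigma$, and we adjoin $7$ with that sign. The original $x+\delta$ is the projection of $x$ onto an affine subspace. Let $a\neq0$ be the component of $\nabla g_7^\varsigma$ parallel to that subspace. The additional equation replaces $\delta$ by $\delta-\nu_7a$, where $\nu_7=g_7^\varsigma(x+\delta)/\|a\|^2>0$.

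The new step multiplies $g_7^\varsigma$ by $1-\theta_n$. Since $L_7(x)<0$, relation (9) bounds the new value of $g_7^{-\varsigma}$ from above by $O(\varepsilon L)$. □

We now describe the state in which the orbit enters a side of the hexagon. Let $r\ge1$, and let $i\in\{1,\dots,6\}$ be congruent to $r$ modulo 6. For $n\ge n_1$, put $\Gamma_n=\{1,\dots,7\}$ if $n$ is early and $\Gamma_n=\{1,\dots,6\}$ if $n$ is late. We call $n$ an *entry of order $r$* if $h_n>0$ and the following hold at $x_n$.

- E1. $\|Y(x_n)-v_{i-1}\|\le1$.
- E2. $|\xi_l|\le\tau^3h_n$ for $l\in\Gamma_n$, and $g_7^\pm\le h_n$.
- E3. $g_i^\pm>0$. If $r\ge2$, then also $g_{i-1}^\pm>0$ and $L_{i-1}\le\tau h_n$.
- E4. $g_l^{\sigma_i}\le0$ for every $l\le6$ not covered by E3. If $r\ge2$ and $n$ is early, then $\sigma_i\xi_7<-\tau^6$.

By Lemma 4.3, $n_1$ is an entry of order 1, with $Y(x_{n_1})=0$.

**Lemma 4.6** *There are entries $n_1<n_2<\cdots$ of orders $1,2,\dots$ such that*

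$$
\|Y(x_{n_{r+1}})-\Pi_rY(x_{n_r})\|\le\eta_0. \tag{13}
$$

*At every iterate, at least one of the twelve linear constraints is satisfied.*

*Proof* Suppose that $n_1,\dots,n_r$ have been found. Write $n=n_r$, $h=h_n$, $\sigma=\sigma_i$, $\Gamma=\Gamma_n$ and $L=L_i(x_n)$. By (10), E1 and E2, we have $h\le L\le5h$. Put $K_0=\emptyset$ if $r=1$ and $K_0=\{i-1\}$ otherwise, and let $K_1=\Gamma\setminus(K_0\cup\{i\})$.

Below, Lemma 4.4 is applied with signs $\sigma$. If $n$ is late, the cut of $g_7$ is handled at each step by Lemma 4.5. Its hypothesis $g_7^\pm\le L_i$ holds initially by E2 and is reproduced at each step. The estimates of Lemma 4.4 that we use are unaffected by adjoining $7$.

*Step 1: the first iteration.* Apply Lemma 4.4 with $K=K_0$. This is allowed, since $0<g_{i-1}^\sigma(x_n)=O(\tau^3h)$ when $r\ge2$. For $r\ge2$ take $\chi=0$.

For $r=1$, Lemma 4.3 shows that the cut of $g_7$ is

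$$
\langle w_n,z-x_n\rangle\le-\theta_n\chi,\qquad\chi=p(1-p)\|x_0-\bar x\|^2=O(\tau L).
$$

We use this value of $\chi$. The cut is contained in $Q_n$ and has the same normal, so it takes the place of $Q_n$ in the KKT condition.

For $l\in K_1$, Lemma 4.4(ii) and E2 give $\sigma\langle\delta,e_l\rangle\asymp\rho_{il}h$. On the segment from $x_n$ to $x_n+\delta$ we have $L_l=O(h)$; for $l=7$ this uses (12) and the fact that $n$ is early. Since $|\xi_l|\le\tau^3h$ at $x_n$ and $\rho_{il}\ge\tau^2$, it follows that

$$
g_l^{-\sigma}(x_n+\delta)<0,\qquad g_l^\sigma(x_n+\theta_n\delta)\asymp\rho_{il}h\qquad(l\in K_1).
$$

If $r\ge2$, then $L_{i-1}(x_n+\delta)\le\tau h-L/6+O(\eta h)<0$. By (9), also $g_{i-1}^{-\sigma}(x_n+\delta)<0$.

By E4, these account for all remaining cuts. Hence $x_{n+1}=x_n+\theta_n\delta$.

*Step 2: the following iterations.* For $m>n$ put $p_m=\prod_{t=n}^{m-1}(1-\theta_t)$. We claim that the following relations hold up to and including the first $m>n$ with $g_{i+1}^{-\sigma}(x_m)>0$:

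$$
g_i^\pm(x_m)=p_mg_i^\pm(x_n),\qquad g_l^\sigma(x_m)=\frac{p_m}{p_{n+1}}\,g_l^\sigma(x_{n+1})\quad(l\in\Gamma\setminus\{i\}), \tag{14}
$$

$$
\tilde y_m=\tilde y_n-(1-p_m)Lu_i+O(\eta h),\qquad h_m=h+O(\eta h),\qquad\|x_m-x_n\|=O(h). \tag{15}
$$

It suffices to show that each step after the first, up to that index, is the candidate of Lemma 4.4 with $K=\Gamma\setminus\{i\}$ and $\chi=0$. Indeed, (14) is then exact, and $L_i(x_m)=p_mL$. Relation (15) follows by summing Lemma 4.4(i), because $\sum_{t=n}^{m-1}\theta_tL_i(x_t)=(1-p_m)L$. In particular, its constants do not depend on $m$ or $r$.

Assume that this description is valid up to $x_m$. Then $L_l(x_m)=O(h)$ for $l\in\Gamma$, and

$$
g_l^\sigma(x_m)\asymp\rho_{il}p_mh\quad(l\in K_1),\qquad 0<g_l^\sigma(x_m)=O(\tau^3p_mh)\quad(l\in K_0). \tag{16}
$$

If $p_m\le\eta$, then (15) gives $Y(x_m)=\Pi_iY(x_n)+O(\eta)$. Lemma 4.1, together with (13) for the preceding entries, then yields

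$$
\|Y(x_m)-v_i\|\le1,\qquad\text{and hence}\qquad L_{i+1}(x_m)\ge h. \tag{17}
$$

Consider $g_{i+1}^{-\sigma}=2\tau^5L_{i+1}-g_{i+1}^\sigma$, where $g_{i+1}^\sigma(x_m)\asymp\tau^2p_mh$. There are constants $c',M'>0$, depending only on $\bar\gamma$, such that this function is negative at $x_m$ if $p_m\ge M'\tau^3$ and positive if $p_m\le c'\tau^3$. One step at most halves $p_m$. Therefore $p_m\ge c'\tau^3/2$ up to and including the first positive value.

For $l\in K_1\setminus\{i+1\}$, the value $g_l^\sigma(x_m)$ is thus at least a constant multiple of $\tau^4h$. By (9), $g_l^{-\sigma}(x_m)<0$. If $n$ is early, the same bound and $h\ge\omega/5$ give $\sigma\xi_7>\tau^6$ at $x_m$, so $g_7=g_7^\sigma$ near $x_m$. For $l\in K_0$, relations (10) and (15) give

$$
L_l(x_m)\le\tau h-(1-p_m)L/6+O(\eta h)<0,
$$

because $1-p_m\ge(1-\bar\gamma)/2$. So again $g_l^{-\sigma}(x_m)<0$.

Consequently, if $g_{i+1}^{-\sigma}(x_m)\le0$, the cuts with indices in $\Gamma$ are exactly those of $g_i^\pm$ and of $g_l^\sigma$, $l\ne i$. By (16), Lemma 4.4 applies with $K=\Gamma\setminus\{i\}$, and all its multipliers are positive. Its candidate is therefore $x_{m+1}$. This proves the claim.

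*Step 3: the next entry.* Since $p_m\to0$, there is a first $m>n$ with $g_{i+1}^{-\sigma}(x_m)>0$, and $p_m\asymp\tau^3$ at that index. Put $n_{r+1}=m$. The argument for (17) gives (13) and E1.

By (14) and (16), $|\xi_l|=O(\tau^4h)$ at $x_m$ for all $l\in\Gamma$. If $n$ is early, then $g_7^\pm(x_m)=O(\tau^4h)$. If $n$ is late, then $g_7^\pm(x_m)\le p_mL$. Since $\Gamma_m\subset\Gamma$, E2 follows.

All four functions $g_i^\pm,g_{i+1}^\pm$ are positive at $x_m$, and $L_i(x_m)=O(\tau^3h)$. This is E3. Finally, $\sigma_{i+1}=-\sigma$, so the signs found in Step 2 give E4.

This completes the induction. At $x_{n_r}$ we have $g_{i+1}^\sigma\le0$, and strictly between $n_r$ and $n_{r+1}$ we have $g_{i+1}^{-\sigma}\le0$. Lemma 4.3 covers the indices before $n_1$. □

We can now prove the main result.

**Theorem 4.1** *For every $\bar\gamma\in[0,1)$ there are a point $x_0\in\mathbb R^{13}$ and thirteen convex $C^\infty$ functions satisfying Conditions 1 and 2, of which twelve are linear and the remaining one is inactive at $x^*$, with the following properties for every sequence $\{\gamma_n\}\subset[0,\bar\gamma]$.*

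(i) *Algorithm 1.1 satisfies $c/n\le\|x_n-x^*\|\le M/n$ for all $n\ge1$.*

(ii) *If the inactive constraint is deleted, Algorithm 1.1 converges linearly to the same point $x^*$.*

*Proof* Take Example 4.1. By Lemmas 4.2 and 4.6, $V_n\ne A$ for every $n$. Theorem 3.1 gives (i).

Deleting $g_7$ changes neither $x^*$ nor the validity of Conditions 1 and 2. For the remaining linear constraints, we claim that $w_n$ lies in the cone generated by $\{a_j:j\in V_n\}$. This is clear for $w_1=0$. If it holds at index $n$, then $C_n\subset Q_n$, so we may take $\beta_n=1$ in (3). Then (4) gives the claim at index $n+1$.

There are finitely many such cones, all closed, and $w_n\to w^*$. Thus $V_n$ is sufficient for large $n$, and Lemma 3.1 gives (ii). □

**Remark 4.1** One example serves for all sequences in $[0,\bar\gamma]$. The lower bound therefore also holds when the parameters are chosen from this interval adaptively or at random.

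## 5 Parallel hybrid method with modified parameters

The cycle of Sect. 4 needs steps that create large new violations. Sufficiently shallow cuts prevent this.

**Lemma 5.1** *Assume Condition 1 and $\sum\theta_n^2=\infty$. There is $\theta_*>0$, depending only on the problem, with the following property. If $n$ is large, $V_n$ is not sufficient and $\theta_n\le\theta_*$, then $R_{n+1}\le(1-\theta_n/2)R_n$.*

*Proof* The set $B_n\subset V_n$ is not sufficient, so $\|s_n\|\le\kappa\theta_nR_n$ by (6). For $j\in V_n$, the cut and G2 give

$$
g_j(x_{n+1})\le(1-\theta_n)R_n+M\theta_n^2R_n^2\le(1-\theta_n/2)R_n,
$$

since $R_n\to0$. For $j\notin V_n$ we have $g_j(x_{n+1})\le\Lambda\kappa\theta_nR_n$, where $\Lambda$ is a common Lipschitz constant of the constraints near $x^*$. Take $\theta_*=1/(2\Lambda\kappa)$. □

For $\ell\ge2$, let $Z_\ell$ consist of the $\lfloor2^\ell/\ell\rfloor$ consecutive integers starting at $2^\ell$. The union of these blocks has density zero.

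**Algorithm 5.1** Choose $\{\gamma_n\}\subset[0,1)$ with $\sup_n\gamma_n<1$. For every $\ell\ge2$ and $n\in Z_\ell$, replace $\gamma_n$ by $1-1/\ell$. Run Algorithm 1.1 with the resulting sequence.

**Theorem 5.1** *Under Condition 1, Algorithm 5.1 satisfies*

$$
\|x_n-x^*\|\le M\exp\big(-c\sqrt n/(\log n)^{5/2}\big)\qquad(n\ge2). \tag{18}
$$

*If Condition 2 also holds, it converges linearly.*

*Proof* We have $\sum\theta_n^2=\infty$, so the preceding lemmas apply. Let $\ell$ be large, and put $\theta=1/(2\ell)$ and $m=\lfloor|Z_\ell|^{1/2}\rfloor$. Divide the first $m^2$ indices of $Z_\ell$ into $m$ runs of length $m$.

If every run contains an index with $V_n$ sufficient, Lemma 3.1 and the monotonicity of $\Delta_n$ give $\Delta_{2^{\ell+1}}\le Me^{-c\theta^2m}$. Otherwise Lemma 5.1 applies throughout one run. Since $R_n$ is bounded and $\Delta_n\le MR_n$, we then get $\Delta_{2^{\ell+1}}\le Me^{-\theta m/2}$. In both cases,

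$$
\Delta_{2^{\ell+1}}\le M\exp\big(-c\,2^{\ell/2}\ell^{-5/2}\big).
$$

Monotonicity and $D_n^2\le2\Delta_n$ prove (18).

Under Condition 2, estimate (18) excludes the second case of Lemma 3.3. Hence $V_n=A$ for all large $n$, and Lemma 3.1 gives $\Delta_n\le M\exp(-c\sum_{t<n}\theta_t^2)$. The unchanged indices have density one, so the sum grows linearly. □

**Corollary 5.1** *There are sequences $\{\gamma_n\}\subset[0,1)$ for which Algorithm 1.1 converges linearly on every problem satisfying Conditions 1 and 2. Every such sequence satisfies*

$$
\liminf_{n\to\infty}\gamma_n<\limsup_{n\to\infty}\gamma_n=1 .
$$

*In particular, none of them converges and none satisfies* (1).

*Proof* Existence is Theorem 5.1. Theorem 4.1 excludes $\limsup\gamma_n<1$. If $\gamma_n\to1$, then $\Delta_n^{1/n}\to1$ by Lemma 2.1(ii), and $\Delta_n\le\|w^*\|D_n$ rules out linear convergence. □

**Remark 5.1** For a fixed problem satisfying Conditions 1 and 2, Lemmas 3.3 and 5.1 exclude the slow case for every constant $\gamma_n$ close enough to $1$. Hence the example in Theorem 4.1 must depend on $\bar\gamma$.

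## 6 Conclusion

For smooth nondegenerate convex constraints and Mann parameters bounded away from $1$, the parallel hybrid method converges either linearly or with error of exact order $1/n$. For every parameter sequence allowed in [7] the slow case occurs, and a single constraint that is inactive at the solution can cause it. Letting the parameters approach $1$ on a fixed set of density zero removes the slow case without changing the work per iteration.

We have not determined the least number of active constraints that permits the slow case, or whether (18) can be improved to a linear rate without Condition 2.
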